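\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\Pb}{\mathbb{P}}

\title{A Short Proof That Normality Intervals for Naive\\ Rare-Event Estimators Are Close to Valid Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit confidence intervals for a rare-event probability estimated by a sample proportion. Bai and Lam proved, by inverting the Berry--Esseen theorem, that the normality bounds lie within $O(1/n)$ of valid confidence bounds, however small the probability is. Their result covers the upper bound when the sample size $n$ is fixed, and both bounds when sampling stops at a target number of hits. We give a short, self-contained proof that uses no limit theorem and rests on the fact that a concave function lies below its tangent. It shows that the normality interval with critical value $z$ becomes valid once each endpoint is moved outward by $e^z/n$. This holds under both sampling schemes, for every sample size and every probability. We also recover the theorems of Bai and Lam for their own intervals, with explicit constants.
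\end{abstract}

\noindent\emph{Keywords:} rare-event estimation; confidence interval; sample proportion; order statistic

\section{Introduction}

Suppose that a tiny probability $p$ is estimated by the fraction $\hat p$ of hits in $n$ independent trials. The usual confidence interval (CI) comes from the central limit theorem (CLT). Its accuracy is governed by the unknown quantity $np$, and its coverage can be far below the nominal level. It is natural to ask how far its endpoints must move before coverage is guaranteed for all $p$.

Bai and Lam \cite{BL} showed that a distance of order $1/n$ suffices. Their main result \cite[Theorems 5, 6, 9 and 10]{BL} constructs valid bounds from the Berry--Esseen (B-E) theorem and places them within a constant multiple of $1/n$ of the CLT bounds. The proof splits the error probability between a normal term and a B-E term, solves the two resulting inequalities, and compares the solutions with the CLT bounds by a Taylor expansion. A fixed sample size and a fixed number of hits require separate applications of the B-E theorem.

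Several other lines of work bear on the question. Exponential inequalities give explicit valid CIs \cite{CZA,BL}, but they inflate the leading term of the half-width. Asymptotic expansions of the exact CI of Clopper and Pearson \cite{CP} identify its $1/n$ term \cite{Th}, but are not finite-sample bounds. Closest to our argument are the inequalities of Alfers and Dinges \cite{AD}, as proved by Zubkov and Serov \cite{ZS}, which compare binomial tails with normal tails at the signed square root of a relative entropy. Short derived quantile bounds from them \cite{S13}, and has also given closed-form confidence bounds \cite{S23}. These inequalities are much more precise than the question requires. Their proof needs a monotonicity analysis of a quotient involving the entropy, and the entropy must then be inverted in $p$.

We borrow from \cite{AD,ZS} the plan of writing a binomial tail as a beta integral and showing that two densities cross once. Similar density comparisons appear in \cite{Ha,HD}. Our contribution is to make the comparison on the logarithmic scale. There the single crossing is a tangent-line inequality, and the resulting bound is already solved for $p$. One short lemma then handles both endpoints and both sampling schemes.

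Sections \ref{sec:setting} and \ref{sec:overview} fix the notation and the intervals, and Section \ref{sec:summary} lists the results. Sections \ref{sec:standard} and \ref{sec:stopping} treat the two sampling schemes. Section \ref{sec:numbers} compares the constants and Section \ref{sec:conclusion} concludes. The statements about the particular intervals of \cite{BL} are verified in the appendix.

\section{Problem Setting}\label{sec:setting}

Fix $0<\alpha<1$. Let $\varphi$, $\Phi$ and $z_\beta$ denote the standard normal density, distribution function and $\beta$-quantile, and put $z=z_{1-\alpha/2}>0$. A CI is \emph{valid} if it contains $p\in(0,1)$ with probability at least $1-\alpha$.

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Trial $i$ is a hit if $U_i\le p$, and $S_n$ is the number of hits in the first $n$ trials. The $k$th smallest of $U_1,\dots,U_n$, denoted $U_{k:n}$, has density proportional to $x^{k-1}(1-x)^{n-k}$, and
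\begin{equation}\label{eq:dual}
\{S_n\ge k\}=\{U_{k:n}\le p\}.
\end{equation}
We write $Q_{k,n}(t)$ for the $\Phi(t)$-quantile of $U_{k:n}$.

For $0\le x\le n$, let $\sigma(x)=\sqrt{x(1-x/n)}$. This function is symmetric about $n/2$, increases on $[0,n/2]$, and satisfies
\begin{equation}\label{eq:lip}
(\sigma(x)-\sigma(y))^2\le|\sigma(x)^2-\sigma(y)^2|\le|x-y|.
\end{equation}

\section{Overview of Confidence Intervals}\label{sec:overview}

We use the terminology of \cite{BL}. In the \emph{standard setting}, $n$ is fixed and we observe $s=S_n$ hits. Under \emph{targeted stopping}, we sample until the time $N$ of the $n_0$th hit and put $(n,s)=(N,n_0)$. In both cases $\hat p=s/n$, and the subscripts $l$ and $u$ mark lower and upper endpoints.

\begin{definition}[CLT CI and Wilson's CI]
In either setting, the CLT CI has endpoints $(s\pm z\sigma(s))/n$. The endpoints of Wilson's CI are the two roots $x$ of $(nx-s)^2=z^2nx(1-x)$.
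\end{definition}

\subsection{Intervals under Standard Setting}

\begin{definition}[Exact CI under Standard Setting]
Set $\hat p_l^{Exact}=Q_{s,n}(-z)$ and $\hat p_u^{Exact}=Q_{s+1,n}(z)$, with $\hat p_l^{Exact}=0$ if $s=0$ and $\hat p_u^{Exact}=1$ if $s=n$.
\end{definition}

We recall why this CI is valid. By \eqref{eq:dual}, $p>\hat p_u^{Exact}$ exactly when the observed value $s$ satisfies $\Pb(S_n\le s)<\alpha/2$. The set of such values has probability below $\alpha/2$, as one sees from its largest member. The lower endpoint is symmetric.

Next is the relaxed B-E CI of \cite[Theorem 5]{BL}. As in that paper, $C=0.4748$ is the B-E constant, although for us it is only a number. Our $\delta$ and $t$ are $(1-\lambda)\alpha/2$ and $|z_{\lambda\alpha/2}|$ in the notation there.

\begin{definition}[B-E CI under Standard Setting]\label{def:BE}
Choose $u\in(0,1)$ such that $a=2C/(u\alpha)$ is smaller than $T=z_{1-(1-u)\alpha/2}$. Define $t\in(z,T]$ by
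\[
\Phi(t)-\Phi(z)=\delta,\qquad \delta=\frac{C}{\max(\sigma(s),a)}.
\]
Then $\hat p_l^{BE}=0$, and $\hat p_u^{BE}$ is the larger root $x$ of $(nx-s)^2=t^2nx(1-x)$.
\end{definition}

\subsection{Intervals under Targeted Stopping}

\begin{definition}[Exact CI under Targeted Stopping]
Set $\hat p_l^{Exact}=Q_{s,n}(-z)$ and $\hat p_u^{Exact}=Q_{s,n-1}(z)$, with $\hat p_u^{Exact}=1$ if $s=n$.
\end{definition}

Since $\{N\le m\}=\{S_m\ge n_0\}$, this CI misses $p$ exactly when the observed value $m$ of $N$ satisfies $\Pb(N\le m)<\alpha/2$ or $\Pb(N\ge m)<\alpha/2$. It is therefore valid, as before. Our last interval is that of \cite[Theorem 9]{BL}.

\begin{definition}[B-E CI under Targeted Stopping]\label{def:BEN}
Suppose that $n_0>32(16C)^2/\alpha^2$. Define $t>z$ by
\[
\Phi(t)-\Phi(z)=\delta,\qquad \delta=32C\sqrt{2/n_0}<\alpha/2.
\]
The B-E CI is $\{x\in\mathbb R:(Nx-n_0)^2\le t^2n_0(1-x)\}$.
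\end{definition}

\section{Summary of Main Results}\label{sec:summary}

\begin{itemize}
\item In both settings, each endpoint of the Exact CI is within $e^z/n$ of the corresponding CLT endpoint (Theorems \ref{thm:main} and \ref{thm:mainN}). This gives the main conclusion of \cite{BL} without the assumptions that $p<1/2$ and that $n$ or $n_0$ is large. It also covers the lower endpoint in the standard setting, where the B-E bound is trivial.
\item The B-E CIs are valid under the hypotheses of \cite{BL}, and their nontrivial endpoints are within an explicit multiple of $1/n$ of the CLT endpoints. Theorem \ref{thm:BE} contains \cite[Theorems 5 and 6]{BL}, and Theorem \ref{thm:BEN} contains \cite[Theorems 9 and 10]{BL}.
\end{itemize}
The Chernoff intervals and the unrelaxed B-E regions of \cite{BL} play no role here.

\section{Developments under Standard Setting}\label{sec:standard}

\subsection{Derivation of a Valid Interval}

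The idea is that $\log U_{k:n}$ is stochastically smaller than the normal variable fitted at its mode.

\begin{lemma}[Quantiles of Uniform Order Statistics]\label{lem}
For $1\le k\le n$ and real $t$,
\begin{equation}\label{eq:key}
nQ_{k,n}(t)\le k+t\sigma(k)+r,\qquad\text{where } r=e^{|t|}-1-|t|.
\end{equation}
\end{lemma}

\begin{proof}
The case $k=n$ is trivial, so let $k<n$ and $\tau=\sigma(k)/k$. The density $f$ of $Y=\log(nU_{k:n}/k)$ is proportional to $e^{ky}(n-ke^y)^{n-k}$ for $y<\log(n/k)$ and vanishes elsewhere. On that half-line,
\[
(\log f)'(y)=n-\frac{n-k}{1-ke^y/n}=n-(n-k)\sum_{j\ge0}(k/n)^je^{jy}.
\]
This function is concave, with value $0$ and slope $-nk/(n-k)=-1/\tau^2$ at $y=0$. It therefore lies below $-y/\tau^2=(\log g)'(y)$, where $g$ is the $N(0,\tau^2)$ density.

Thus $f/g$ is nonincreasing on $\mathbb R$, so $f-g$ is first nonnegative and then nonpositive. Since $f-g$ has integral zero, its integral over any right half-line is at most zero. In particular $\Pb(Y>\tau t)\le1-\Phi(t)$, which gives
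\[
nQ_{k,n}(t)\le ke^{\tau t}=k+t\sigma(k)+\sum_{j\ge2}k\tau^j\frac{t^j}{j!}.
\]
The sum is at most $r$, because $k\tau^2\le1$ and $\tau\le1$.
\end{proof}

Replacing each $U_i$ by $1-U_i$ shows that $Q_{k,n}(t)=1-Q_{n+1-k,n}(-t)$. Hence the lemma bounds the quantile from both sides:
\[
(k-1)+t\sigma(k-1)-r\;\le\; nQ_{k,n}(t)\;\le\; k+t\sigma(k)+r.
\]
By \eqref{eq:lip}, the values of $j+t\sigma(j)$ at $j=k-1$ and $j=k$ differ by at most $1+|t|$. Therefore
\begin{equation}\label{eq:two}
|nQ_{k,n}(t)-j-t\sigma(j)|\le e^{|t|}\qquad\text{for } j\in\{k-1,k\}.
\end{equation}
Take $j=s$, with $(k,t)=(s,-z)$ for the lower endpoint and $(k,t)=(s+1,z)$ for the upper endpoint. In the excluded cases, $s=0$ and $s=n$ respectively, the exact and CLT endpoints coincide. We have proved the following.

\begin{theorem}[Distance to a Valid CI under Standard Setting]\label{thm:main}
For all $n\ge1$ and $0\le s\le n$,
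\[
|\hat p_l^{Exact}-\hat p_l^{CLT}|\le\frac{e^z}{n},\qquad
|\hat p_u^{Exact}-\hat p_u^{CLT}|\le\frac{e^z}{n}.
\]
In particular, the interval with endpoints
\begin{equation}\label{eq:wide}
\hat p\pm\left(z\sqrt{\frac{\hat p(1-\hat p)}{n}}+\frac{e^z}{n}\right)
\end{equation}
is valid for every $n$ and every $p$.
\end{theorem}

\subsection{Half-Widths of Wilson's and the B-E CIs}

These intervals are defined by quadratic equations, which we do not need to solve. Suppose that $x$, $v\ge0$ and $t\ge z$ satisfy
\begin{equation}\label{eq:root}
|nx-s|=tv,\qquad |v^2-\sigma(s)^2|\le|nx-s|.
\end{equation}
Then $|v-\sigma(s)|\le t$. Indeed, if $v>0$ we divide by $v+\sigma(s)\ge v$, and if $v=0$ then $\sigma(s)=0$. Consequently
\begin{equation}\label{eq:width}
\bigl|\,|nx-s|-z\sigma(s)\bigr|\le t^2+(t-z)\sigma(s).
\end{equation}
The left side is $n$ times the distance from $x$ to the CLT endpoint on the same side of $\hat p$.

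\paragraph{Wilson's CI.} By \eqref{eq:lip}, both endpoints satisfy \eqref{eq:root} with $t=z$ and $v=\sigma(nx)$. They are thus within $z^2/n$ of the CLT endpoints, and within $(z^2+e^z)/n$ of the exact ones.

\paragraph{B-E CI.} Here \eqref{eq:width} controls the half-width, and \eqref{eq:key} gives validity by comparison with the Exact CI.

\begin{theorem}[B-E CI under Standard Setting]\label{thm:BE}
In the notation of Definition \ref{def:BE},
\[
|\hat p_u^{BE}-\hat p_u^{CLT}|\le\frac{T^2+C/\varphi(T)}{n}.
\]
If $n>3a^2T^2/(T^2-a^2)$, then $\hat p_u^{BE}\ge\min(\hat p_u^{Exact},1/2)$. For such $n$ and every $p<1/2$, the B-E CI therefore has coverage at least $1-\alpha/2$.
\end{theorem}

The threshold $N_0$ in \cite[Theorem 5]{BL} is the maximum of $4a^2$ and the threshold above.

\section{Developments under Targeted Stopping}\label{sec:stopping}

\subsection{Derivation of a Valid Interval}

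No new estimate is needed. The lower exact endpoint is the same function of $(n,s)$ as before, and so is the upper one when $s=n$. When $s<n$, the interlacing $U_{s:n}\le U_{s:n-1}\le U_{s+1:n}$ places the upper endpoint between $Q_{s,n}(z)$ and $Q_{s+1,n}(z)$. By \eqref{eq:two} with $j=s$, both of these are within $e^z/n$ of $\hat p_u^{CLT}$. This proves the next theorem.

\begin{theorem}[Distance to a Valid CI under Targeted Stopping]\label{thm:mainN}
For all $N\ge n_0\ge1$, each endpoint of the Exact CI is within $e^z/N$ of the corresponding CLT endpoint. In particular, the interval \eqref{eq:wide} with $n=N$ is valid for every $n_0$ and every $p$.
\end{theorem}

\subsection{Half-Widths of Wilson's and the B-E CIs}

The bounds for Wilson's CI carry over with $n=N$. For the B-E CI, note that $t$ in Definition \ref{def:BEN} decreases with $n_0$. Let $T'$ be its value at the smallest admissible integer $n_0$, so that $T'$ depends only on $\alpha$.

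\begin{theorem}[B-E CI under Targeted Stopping]\label{thm:BEN}
Let $n_0>32(16C)^2/\alpha^2$. The B-E CI is valid for every $p<1/2$, and
\[
\max\bigl(|\hat p_l^{BE}-\hat p_l^{CLT}|,\ |\hat p_u^{BE}-\hat p_u^{CLT}|\bigr)\le\frac{T'^2+32\sqrt2\,C/\varphi(T')}{N}.
\]
\end{theorem}

\section{Numerical Comparison}\label{sec:numbers}

Take $\alpha=0.05$, so that $e^z\approx7.10$. In the standard setting with no hits, $\hat p_u^{CLT}=0$, while $n\hat p_u^{Exact}\to\log40\approx3.69$ as $n\to\infty$. At this level, the constant in the two inequalities of Theorem \ref{thm:main} is thus within a factor of two of the best possible. For the same data, $n\hat p_u^{BE}\to T^2>4C^2/\alpha^2>360$. Under targeted stopping, the B-E CI requires more than $7\times10^5$ hits, whereas \eqref{eq:wide} is valid for any target.

\section{Conclusion}\label{sec:conclusion}

One tangent-line inequality shows that the CLT, Wilson's and Exact CIs agree up to $O(1/n)$, uniformly in the data and under both sampling schemes. The constant $e^z$ was chosen to keep the proof short, and we do not claim that its growth as $\alpha\to0$ is optimal. When sharp tail estimates are needed, those of \cite{AD,ZS} remain preferable.

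\appendix
\section{Proofs}

In Definitions \ref{def:BE} and \ref{def:BEN} we have $\delta=\int_z^t\varphi$ with $0<z<t$, so
\begin{equation}\label{eq:mvt}
\delta/\varphi(z)\le t-z\le\delta/\varphi(t).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:BE}]
Let $x=\hat p_u^{BE}\in(0,1]$ and $v=\sigma(nx)$, so that $nx=s+tv$. By \eqref{eq:lip}, condition \eqref{eq:root} holds. The first claim follows from \eqref{eq:width} and \eqref{eq:mvt}, since $t\le T$ and $\delta\sigma(s)\le C$.

For the second claim we may assume $x<1/2$. We first check that $\delta v\ge C$. If $\sigma(s)\ge a$, this holds because $v\ge\sigma(s)$. Otherwise $t=T$, and $v^2=nx(1-x)\ge Tv(1-x)$ gives $v\ge T(1-x)$. The hypothesis on $n$ says that $1/a^2>1/T^2+3/n$, so
\[
\frac{v^2}{a^2}\ge(1-x)^2+3x(1-x)=1+x(1-2x)\ge1,
\]
and again $\delta v\ge C$.

The function $(e^y-y)\varphi(y)$ has derivative $(1-y)(e^y-1-y)\varphi(y)$. Its maximum is therefore $(e-1)\varphi(1)<0.42<C$. By \eqref{eq:mvt},
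\begin{equation}\label{eq:last}
nx=s+tv\ge s+zv+C/\varphi(z)\ge s+zv+e^z-z.
\end{equation}
In particular $s+1\le nx<n/2$, so $v\ge\sigma(s+1)$. By \eqref{eq:key}, the right side of \eqref{eq:last} is then at least $nQ_{s+1,n}(z)=n\hat p_u^{Exact}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BEN}]
Write $\sigma=\sigma(s)$ and $v(x)=\sqrt{n_0(1-x)}$ for $x\le1$. Then
\begin{equation}\label{eq:vN}
|v(x)^2-\sigma^2|=\hat p\,|Nx-n_0|\le|Nx-n_0|.
\end{equation}
The B-E CI contains $\hat p$, and each endpoint $x$ satisfies \eqref{eq:root} with $v=v(x)$. The distance bound follows from \eqref{eq:width} and \eqref{eq:mvt}, since $t\le T'$ and $\delta\sigma\le32\sqrt2\,C$.

For validity, put $v=v(p)$. By Theorem \ref{thm:mainN}, $|Np-n_0|\le z\sigma+e^z$ with probability at least $1-\alpha$. On this event \eqref{eq:vN} gives $\sigma(\sigma-z)\le v^2+e^z$, whence $\sigma\le v+z+e^{z/2}$. Since $z\le e^{z/2}$, we get
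\[
|Np-n_0|\le zv+3e^z.
\]
On the other hand, $p<1/2$ gives $\delta v\ge32C>3$, and $e^z\varphi(z)\le\sqrt{e/(2\pi)}<1$. By \eqref{eq:mvt}, $(t-z)v\ge3e^z$. Hence $|Np-n_0|\le tv$, which says that $p$ lies in the B-E CI.
\end{proof}

\begin{remark}
The theorems of \cite{BL} also follow for any other admissible value of the B-E constant. Every such value exceeds $0.4$ \cite{Es}, and only \eqref{eq:last} used more than this. For $0.4\le C<0.42$, replace $z$ in that step by $\zeta=\max(z_{1-\alpha},0)$. If $\zeta>0$, then $\Phi(t)-\Phi(\zeta)=\delta+\alpha/2\ge2\delta$, so $(t-\zeta)v\ge2C/\varphi(\zeta)$. If $\zeta=0$, then $tv\ge C/\varphi(0)\ge1$. In both cases $(t-\zeta)v\ge e^\zeta-\zeta$, so $x\ge Q_{s+1,n}(\zeta)$. This gives coverage at least $1-\alpha$, the level asserted in \cite[Theorem 5]{BL}.
\end{remark}

\end{document}
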